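\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\wg}{\text{SPARQL}^{\mbox{\tiny W3C}}}
\newcommand{\core}{\text{SPARQL}^{\mbox{\tiny R}}}
\newcommand{\dlog}{\text{nr-Datalog}^{\neg}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\bound}{\operatorname{bound}}
\newcommand{\rel}{\operatorname{rel}}
\newcommand{\gr}{\operatorname{graph}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\error}{\mathit{error}}
\newcommand{\term}{\mathit{term}}
\newcommand{\AAND}{\mathbin{\mathrm{AND}}}
\newcommand{\UNION}{\mathbin{\mathrm{UNION}}}
\newcommand{\OPT}{\mathbin{\mathrm{OPT}}}
\newcommand{\MINUS}{\mathbin{\mathrm{MINUS}}}
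\newcommand{\EXCEPT}{\mathbin{\mathrm{EXCEPT}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\SELECT}{\operatorname{SELECT}}
\newcommand{\ev}[2]{\llbracket #1\rrbracket_{#2}}

\begin{document}

\title{The multiset semantics of SPARQL patterns:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Angles and Gutierrez
that, under multiset semantics, SPARQL patterns built with AND, UNION,
OPTIONAL, FILTER, MINUS and SELECT have the same expressive power as their
relational fragment, as multiset relational algebra, and as non-recursive
Datalog with safe negation. The main step writes each pattern as a union of
patterns whose solutions all bind the same variables. The two SPARQL fragments
are equivalent on the same graphs; the other equivalences hold up to explicit
encodings of the data and of unbound variables. For general Datalog rules the
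encoded data include a list of the constants of the database and of some
constants of the program. We show that the unchanged database does not suffice
for such rules.
\end{abstract}

\section{Introduction}

A SPARQL pattern returns a multiset of solutions, so a translation into another
language has to preserve the number of copies of each solution. Union and
difference can be extended to multisets in several ways, and one must find out
which extensions match SPARQL. Angles and Gutierrez~\cite{AG16} gave the
answer. The following four languages have the same expressive power: the
standard patterns ($\wg$); their relational fragment ($\core$), in which an
operator EXCEPT takes the place of OPTIONAL and MINUS; a multiset relational
algebra (MRA); and multiset non-recursive Datalog with safe negation ($\dlog$).
A detailed proof for the last three was later given by Angles, Gutierrez and
Hern\'andez~\cite{AGH}.

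Much of the work in these proofs is caused by unbound variables. As an
illustration, the pattern $(x,\mathrm{name},y)\OPT(x,\mathrm{mail},z)$ binds
$z$ in some solutions and not in others. If the gaps are filled with a null
value, then AND is no longer a natural join and must be simulated with a
compatibility relation. Filters have a third truth value. The forms of negation
behind OPTIONAL, MINUS and EXCEPT differ, and must be reduced to one another.

Does a translation have to carry unbound variables along? It does not. Call a
pattern \emph{uniform} if it is built from triple patterns with the operators
of Table~\ref{tab}, respecting the side conditions. All its solutions bind the
same variables, and it is already an expression of relational algebra. We
observe that every operator of SPARQL can be distributed over unions, and that
on uniform operands each of them is relational. Hence \emph{every pattern is a
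union of uniform patterns}. The rest of the proof consists of one identity for
EXCEPT, a change of leaves, and the classical passage between algebra and
rules.

\begin{table}[t]
\centering
\caption{The operators of uniform patterns, in the three notations. Here $X_i$
is the set of variables bound by the $i$-th operand, and $t$ is a variable or a
constant. Sets used as arguments are listed in a fixed order.\smallskip}
\label{tab}
\small
\begin{tabular}{|l|l|l|l|}
\hline
$\core$ & Algebra & Side condition & $\dlog$\\ \hline\hline
$P_1\FILTER(x=t)$ & $\sigma_{x=t}(E_1)$ & $\var(x=t)\subseteq X_1$
 & $e(X_1)\gets e_1(X_1),\ x=t$\\ \hline
$\SELECT W\,P_1$ & $\pi_W(E_1)$ & $W\subseteq X_1$
 & $e(W)\gets e_1(X_1)$\\ \hline
$P_1\AAND P_2$ & $E_1\bowtie E_2$ & none
 & $e(X_1\cup X_2)\gets e_1(X_1),\ e_2(X_2)$\\ \hline
$P_1\UNION P_2$ & $E_1\uplus E_2$ & $X_1=X_2$
 & $e(X_1)\gets e_1(X_1)$\\
 & & & $e(X_1)\gets e_2(X_1)$\\ \hline
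$P_1\EXCEPT P_2$ & $E_1\setminus E_2$ & $X_1=X_2$
 & $e(X_1)\gets e_1(X_1),\ \neg e_2(X_1)$\\ \hline
\end{tabular}
\end{table}

\paragraph{Contributions.}
We prove the equivalence of all four languages from the definitions, without
using any earlier expressibility result. One lemma (Lemma~\ref{split}) provides
both the reduction of $\wg$ to $\core$ and the translation into relations. No
compatibility relation and no normal form for Datalog programs are needed, and
a null appears only to pad the final answer.

The two SPARQL fragments agree on the same graphs. To pass between graphs and
relations we store triples as facts and describe facts by triples, as
in~\cite{AG16}. For \emph{plain} Datalog rules, whose variables all occur in
positive atoms and whose heads list distinct variables, nothing else is needed.
For arbitrary safe rules we add to the database a unary relation listing its
constants and some constants of the program. This makes the statement
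of~\cite{AG16} precise in a case where the unchanged database is provably not
enough (Proposition~\ref{need}).

Section~\ref{s:patterns} fixes the definitions for SPARQL.
Section~\ref{s:core} proves that $\core$ and $\wg$ are equivalent.
Sections~\ref{s:mra} and~\ref{s:datalog} add MRA and Datalog.
Section~\ref{s:related} discusses related work and concludes.

\section{SPARQL graph patterns}
\label{s:patterns}

We use the semantics of~\cite{AG16}, written in terms of multiplicities. As in
that paper, there are no blank nodes.

\paragraph{RDF graphs.}
Let $I$, $L$ and $V$ be disjoint infinite sets of IRIs, literals and variables.
The elements of $T=I\cup L$ are the \emph{constants}. A \emph{graph} is a
finite subset of $I\times I\times T$. A \emph{mapping} $\mu$ assigns constants
to a finite set $\dom(\mu)$ of variables; it acts on tuples componentwise and
fixes constants. Two mappings are \emph{compatible}, written $\mu\sim\nu$, if
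they agree wherever both are defined. We write $\mu_{|W}$ for the restriction
of $\mu$ to $W\cap\dom(\mu)$, and $\var(\alpha)$ for the set of variables in
$\alpha$.

\emph{Conditions} are built from $x=y$, $x=c$ and $\bound(x)$ with $\neg$,
$\land$ and $\lor$; for convenience we also allow $\true$ and $\false$. Under a
mapping $\mu$, a condition takes one of the values $\false<\error<\true$. An
equality has value $\error$ if one of its variables is outside $\dom(\mu)$, and
its usual value otherwise. The atom $\bound(x)$ is $\true$ if $x\in\dom(\mu)$
and $\false$ otherwise. Conjunction is the minimum, disjunction is the maximum,
and negation reverses the order. We write $\mu\models C$ if $C$ has value
$\true$.

\paragraph{Multisets.}
A \emph{multiset} is a function $\Omega$ with values in $\mathbb N$ and finite
support, and $\mu\in\Omega$ means $\Omega(\mu)>0$. The bracket $[\varphi]$ is
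$1$ if $\varphi$ holds and $0$ otherwise.

\paragraph{SPARQL algebra.}
Union, join, selection and projection of multisets of mappings are given by
\begin{align*}
(\Omega_1\uplus\Omega_2)(\mu)&=\Omega_1(\mu)+\Omega_2(\mu), &
(\Omega_1\bowtie\Omega_2)(\mu)&=
 \sum_{\substack{\mu_1\sim\mu_2\\ \mu_1\cup\mu_2=\mu}}
 \Omega_1(\mu_1)\,\Omega_2(\mu_2),\\
\sigma_C(\Omega)(\mu)&=\Omega(\mu)\,[\mu\models C], &
\pi_W(\Omega)(\mu)&=\sum_{\nu_{|W}=\mu}\Omega(\nu).
\end{align*}
There are three \emph{differences}. Each gives $\mu$ multiplicity $0$ if some
$\nu\in\Omega_2$ is a \emph{witness} against $\mu$, and multiplicity
$\Omega_1(\mu)$ otherwise. They differ in what counts as a witness:
\begin{align*}
\Omega_1\setminus\Omega_2 &:\quad \nu=\mu;\\
\Omega_1-\Omega_2 &:\quad \nu\sim\mu \text{ and }
   \dom(\mu)\cap\dom(\nu)\neq\emptyset;\\
\Omega_1\rhd_C\Omega_2 &:\quad \nu\sim\mu \text{ and } \mu\cup\nu\models C.
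\end{align*}

\paragraph{Syntax of graph patterns.}
A \emph{triple pattern} is an element of
$(T\cup V)\times(I\cup V)\times(T\cup V)$ containing a variable.
\emph{Patterns} are built from triple patterns with the binary operators AND,
UNION, OPT, MINUS and EXCEPT, and with $P_1\FILTER C$ and $\SELECT W\,P_1$ for a
finite $W\subset V$. The set $\dom(P)$ of output variables is $\var(P)$ for a
triple pattern; $\dom(P_1)\cup\dom(P_2)$ for AND, UNION and OPT; $\dom(P_1)$
for MINUS, EXCEPT and FILTER; and $W$ for SELECT.

In~\cite{AG16} patterns are \emph{well scoped}: FILTER requires
$\var(C)\subseteq\dom(P_1)$, SELECT requires $W\subseteq\dom(P_1)$, and EXCEPT
requires $\dom(P_1)=\dom(P_2)$. Our translations accept all patterns and
produce well-scoped ones.

\paragraph{Semantics of graph patterns.}
Over a graph $G$, a triple pattern $t$ has the value
\[
\ev{t}{G}(\mu)=[\,\dom(\mu)=\var(t)\text{ and }\mu(t)\in G\,].
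\]
The operators AND, UNION, MINUS, EXCEPT, FILTER and SELECT are evaluated by
$\bowtie$, $\uplus$, $-$, $\setminus$, $\sigma_C$ and $\pi_W$. If $P_2$ has the
form $P_3\FILTER C$, then
\begin{equation}
\label{opt}
\ev{P_1\OPT P_2}{G}=\sigma_C(\ev{P_1}{G}\bowtie\ev{P_3}{G})
 \ \uplus\ (\ev{P_1}{G}\rhd_C\ev{P_3}{G}).
\end{equation}
Otherwise the same formula applies with $P_3=P_2$ and $C=\true$. Two patterns
are \emph{equivalent}, written $\equiv$, if they have the same value on every
graph.

\begin{definition}
$\wg$ consists of the patterns without EXCEPT, and $\core$ consists of the
patterns without OPT and MINUS.
\end{definition}

\section{The relational fragment of SPARQL}
\label{s:core}

In this section we split patterns into uniform ones and deduce that $\core$ and
$\wg$ are equivalent. The following definition leaves open what the leaves are,
so that it can also serve for MRA.

\begin{definition}[Uniform expressions]
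Suppose we are given \emph{leaves}, each with a finite set of variables called
its domain, and each denoting a multiset of mappings with exactly that domain.
A \emph{uniform expression} is built from leaves with the five operators of
Table~\ref{tab}, subject to the side conditions, where $X_i=\dom(E_i)$. Its
domain is $W$ for a projection, $X_1\cup X_2$ for a join, and $X_1$ otherwise.
A \emph{uniform pattern} is a uniform expression whose leaves are triple
patterns.
\end{definition}

By induction, every mapping in the value of a uniform expression $E$ has domain
exactly $\dom(E)$. A uniform pattern is a well-scoped pattern of $\core$
written in algebraic notation.

\begin{lemma}
\label{derived}
Let $E$ and $F$ be uniform expressions and let $C$ be any condition. Then
$\sigma_C(E)$ and $E\rhd_C F$ can be written as uniform expressions with domain
$\dom(E)$, using only the leaves of $E$ and $F$.
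\end{lemma}

\begin{proof}
Let $X=\dom(E)$. The laws of De Morgan and of double negation hold for the
three truth values, so we may assume that $C$ is built with $\land$ and $\lor$
from atoms and negated atoms. A mapping satisfies a conjunction iff it
satisfies both parts, and a disjunction iff it satisfies at least one. A
possibly negated atom that uses $\bound$, or that mentions a variable outside
$X$, is satisfied either by all mappings with domain $X$ or by none of them.
Replace it by $\true$ or $\false$ accordingly. This does not change
$\sigma_C(E)$, and what is left is a Boolean combination of equalities over
$X$, which never has value $\error$ on $E$. Write it with $\true$, $\neg$ and
$\land$, and apply
\[
\sigma_{\true}(E)=E,\qquad
\sigma_{\neg A}(E)=E\setminus\sigma_A(E),\qquad
\sigma_{A\land B}(E)=\sigma_A(\sigma_B(E)).
\]

For the second claim we use
\[
E\rhd_C F=E\setminus\pi_X(\sigma_C(E\bowtie F)).
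\]
Indeed, each $\mu$ in $E$ has domain $X$, so $(\mu\cup\nu)_{|X}=\mu$ whenever
$\nu\sim\mu$. Thus the subtracted multiset contains precisely those $\mu$ in
$E$ that have a witness in $F$. The selection is removed by the first claim.
\end{proof}

\begin{lemma}[Splitting]
\label{split}
Every pattern $P$ is equivalent to a union $E_1\uplus\dots\uplus E_k$ of
$k\geq1$ uniform patterns, possibly with different domains, such that
$\dom(E_i)\subseteq\dom(P)$.
\end{lemma}

\begin{proof}
Triple patterns are uniform, and every pattern is evaluated from triple
patterns by the operations of the SPARQL algebra. So it is enough to show that
unions of uniform patterns are closed under these operations. For $\uplus$ this
is clear. Selection and projection distribute over $\uplus$, and join does so
in both arguments. Each of the three differences $\circ$ satisfies
\[
(\Omega\uplus\Omega')\circ\Omega''=(\Omega\circ\Omega'')\uplus(\Omega'\circ\Omega''),
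\qquad
\Omega\circ(\Omega'\uplus\Omega'')=(\Omega\circ\Omega')\circ\Omega'',
\]
because whether $\nu$ is a witness against $\mu$ depends only on $\mu$ and
$\nu$. It therefore remains to check that each operation other than $\uplus$,
applied to uniform patterns $E$ and $F$, yields a uniform pattern. Let
$X=\dom(E)$ and $Y=\dom(F)$.
\begin{itemize}
\item $E\bowtie F$ is uniform, and so is $\pi_W(E)=\pi_{W\cap X}(E)$.
\item $\sigma_C(E)$ and $E\rhd_C F$ are covered by Lemma~\ref{derived}.
\item $E\setminus F$ is uniform if $X=Y$, and equals $E$ otherwise.
\item $E-F$ equals $E$ if $X\cap Y=\emptyset$, and equals $E\rhd_{\true}F$
otherwise.
\end{itemize}
The resulting domain is $X\cup Y$ for the join, $W\cap X$ for the projection,
and $X$ in the other cases. Comparing this with the definition of $\dom(P)$
gives $\dom(E_i)\subseteq\dom(P)$ by induction.
\end{proof}

For example, with $A=(x,\mathrm{name},y)$ and $B=(x,\mathrm{mail},z)$, the
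pattern $(A\OPT B)\FILTER(\neg(z=c)\lor y=d)$ splits into
\[
\sigma_{\neg(z=c)\lor y=d}(A\bowtie B)\ \uplus\
\sigma_{y=d}\big(A\setminus\pi_{\{x,y\}}(A\bowtie B)\big).
\]

To return to $\wg$ we only have to express EXCEPT between uniform operands, and
there the usual negation by failure works.

\begin{lemma}
\label{except}
Every uniform pattern is equivalent to a well-scoped pattern of $\wg$ with the
same domain.
\end{lemma}

\begin{proof}
We remove the occurrences of EXCEPT from the inside out. Let $P$ and $Q$ be the
translations of the two operands. They have the same domain $X$, and all their
solutions bind exactly $X$. For distinct variables $u,v,w\notin X$, we claim
that $P\EXCEPT Q$ is equivalent to
\[
\SELECT X\ \Big(\big(P\OPT(Q\AAND(u,v,w))\big)\FILTER\neg\bound(u)\Big).
\]
On the empty graph every pattern has the empty value, so let $G\neq\emptyset$.
The right operand of OPT is not a filter, so~\eqref{opt} applies with
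$C=\true$. All mappings in its first summand bind $u$, and the filter discards
them. The second summand keeps, with their multiplicities, the solutions $\mu$
of $P$ that are compatible with no solution of $Q\AAND(u,v,w)$. Since $(u,v,w)$
has a solution, and compatible mappings with domain $X$ are equal, this says
that $\mu\notin\ev{Q}{G}$. The filter and the projection leave these mappings
unchanged.
\end{proof}

\begin{theorem}
\label{t:core}
Every pattern is equivalent to a well-scoped pattern of $\core$ and to a
well-scoped pattern of $\wg$. In particular, $\core$ and $\wg$ are equivalent.
\end{theorem}

\begin{proof}
The union given by Lemma~\ref{split} is in $\core$. Applying
Lemma~\ref{except} to each summand gives a pattern of $\wg$.
\end{proof}

\section{SPARQL $\equiv$ Multiset Relational Algebra}
\label{s:mra}

In this section we show that uniform patterns and MRA expressions differ only
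in their leaves.

\subsection{Multiset Relational Algebra (MRA)}

Fix a finite set of relation names, each with an arity. A \emph{database} $D$
is a multiset of \emph{facts} $r(a_1,\dots,a_n)$ whose arguments are constants.
The constants are those of $T$, except that the encoding $\rel(G)$ below, and
the answers computed from it, also use one symbol $\bot\notin T$.

\begin{definition}
An \emph{MRA expression} is a uniform expression whose leaves have the form
$r(x_1,\dots,x_n)$ with distinct variables $x_i$. Over $D$, this leaf gives a
mapping $\mu$ with domain $\{x_1,\dots,x_n\}$ the multiplicity
$D(r(\mu(x_1),\dots,\mu(x_n)))$. We write $\ev{E}{D}$ for the value of $E$.
\end{definition}

This is the algebra of~\cite{AG16}, with variables as attributes and mappings
as tuples. Boolean selections are available by Lemma~\ref{derived}. So is
renaming: an injective renaming of $\dom(E)$ extends to a permutation of $V$,
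which can be applied throughout $E$.

We will need to match an expression against a tuple with constants and repeated
variables.

\begin{lemma}
\label{inst}
Let $E$ be an MRA expression with domain $z_1,\dots,z_n$, and let
$\bar t=(t_1,\dots,t_n)$ be a tuple of variables and constants. There is an
expression $E[\bar t]$ with domain $\var(\bar t)$ that gives each $\mu$ with
this domain the multiplicity that $E$ gives to $\bar z\mapsto\mu(\bar t)$.
\end{lemma}

\begin{proof}
Rename $z_i$ to $t_i$ if $t_i$ is the first occurrence of a variable in
$\bar t$, and to a fresh variable $y_i$ otherwise. Select $y_i=t_i$ for each
fresh $y_i$, and project on $\var(\bar t)$. The selections determine the values
of the $y_i$, so the projection merges no mappings.
\end{proof}

\subsection{The two translations}

\paragraph{Graphs as databases.}
The database $\rel(G)$ has one copy of $\mathit{triple}(a,b,c)$ for each
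$(a,b,c)\in G$, and one copy of $\mathit{null}(\bot)$.

\paragraph{Databases as graphs.}
Regard relation names as IRIs. For each copy of each fact $r(a_1,\dots,a_n)$ of
$D$, take a new IRI $u$ and put into $\gr(D)$ the triples
\[
(u,\mathrm{predicate},r),\quad (u,\mathrm{rdf{:}\_1},a_1),\quad\dots,\quad
(u,\mathrm{rdf{:}\_}n,a_n).
\]

\begin{theorem}
\label{t:mra}
\begin{enumerate}
\item[(a)] For every pattern $P$ there is an MRA expression $E$ such that, for
all $G$, the multiset $\ev{E}{\rel(G)}$ is $\ev{P}{G}$ with the unbound
variables of $\dom(P)$ set to $\bot$.
\item[(b)] For every MRA expression $E$ there is a uniform pattern $P$ such
that $\ev{P}{\gr(D)}=\ev{E}{D}$ for all $D$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Split $P$ into $E_1,\dots,E_k$ by Lemma~\ref{split}. Replace each triple
pattern $t$ by $\mathit{triple}(z_1,z_2,z_3)[t]$, whose value over $\rel(G)$ is
$\ev{t}{G}$ by Lemma~\ref{inst}. Join the $i$-th expression with
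$\mathit{null}(y)$ for each $y\in\dom(P)\setminus\dom(E_i)$. This sets the
missing variables to $\bot$ and multiplies multiplicities by $1$. All $k$
expressions now have domain $\dom(P)$, and $E$ is their union.

(b) Replace each leaf $r(x_1,\dots,x_n)$ by
\[
\pi_{\{x_1,\dots,x_n\}}\big((y,\mathrm{predicate},r)\bowtie
(y,\mathrm{rdf{:}\_1},x_1)\bowtie\dots\bowtie(y,\mathrm{rdf{:}\_}n,x_n)\big),
\]
with $y$ fresh. The join has one solution, of multiplicity $1$, for each copy
of a fact of $r$. The projection counts these copies, so it has the value of
the leaf.
\end{proof}

Since $\bot\notin T$, the answer in~(a) determines $\ev{P}{G}$: one deletes the
bindings to $\bot$.

\section{MRA $\equiv$ Multiset Datalog}
\label{s:datalog}

\subsection{Multiset Datalog}

An \emph{atom} is an expression $p(\bar t)$, where $\bar t$ is a tuple of
variables and constants. A \emph{rule} has an atom as its head, and its body is
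a nonempty list of atoms, equalities, and negations of these. A variable is
\emph{safe} if it occurs in a positive atom of the body or, inductively, if a
positive equality of the body equates it with a constant or a safe variable. A
\emph{program} $\Pi$ is a finite set of rules in which all variables are safe
and no predicate depends on itself. We keep the facts apart from the rules, in
a database $D$. Each predicate of $\Pi$ is a relation name, or the head of some
rule, or both.

The multiplicity $m(A)$ of a ground atom $A$ is its number of derivation
trees~\cite{MPR,MS,BGP}. Such a tree is either a copy of $A$ in $D$, or an
instance of a rule with head $A$ whose equalities and negations hold, together
with a tree for each positive atom of the body. In other words,
\begin{equation}
\label{trees}
m(A)=D(A)+\sum_{\rho\in\Pi}\ \sum_{\theta\,:\,\theta(\mathrm{head}(\rho))=A}\
\prod_{\ell\in\mathrm{body}(\rho)} w(\theta(\ell)).
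\end{equation}
Here $\theta$ ranges over the mappings with domain $\var(\rho)$. For an atom
$B$ we put $w(B)=m(B)$ and $w(\neg B)=[m(B)=0]$, and for an equality or its
negation $w$ is the truth value, $1$ or $0$. A \emph{query} is a program with a
goal atom $p(\bar t)$. Its answer gives each $\mu$ with domain $\var(\bar t)$
the multiplicity $m(p(\mu(\bar t)))$.

\begin{definition}
A rule is \emph{restricted} if it has a positive atom, all its variables occur
in positive atoms, and its head has no constants. It is \emph{plain} if, in
addition, its head repeats no variable. For a finite set $K$ of constants, the
database $D^K$ extends $D$ by a new unary relation $\term$, which holds one
copy of each constant that occurs in $D$ or in $K$.
\end{definition}

\subsection{The two translations}

\begin{theorem}
\label{t:datalog}
\begin{enumerate}
\item[(a)] For every MRA expression there is a Datalog query with plain rules
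that has the same answer on every database.
\item[(b)] For every Datalog query there are an MRA expression $E$ and a finite
set $K$ of constants such that, for all $D$, the answer over $D$ is
$\ev{E}{D^K}$. If all rules are restricted, then $K=\emptyset$. If all rules
are plain, then $E$ does not use $\term$, and the answer is $\ev{E}{D}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Give each node of the syntax tree a new predicate $e$. For a leaf
$r(\bar x)$ use the rule $e(\{\bar x\})\gets r(\bar x)$, and for the other nodes
use the rules of Table~\ref{tab}. The goal is the atom of the root. The rules
are plain and non-recursive. For the five operators, in the order of the table,
the right side of~\eqref{trees} is $m(e_1)[x=t]$, the sum of $m(e_1)$ over the
dropped variables, $m(e_1)\,m(e_2)$, $m(e_1)+m(e_2)$, and
$m(e_1)[m(e_2)=0]$, with arguments omitted. These are the definitions of the
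operators on uniform operands.

\smallskip
(b) Replace each head argument $t$ that is a constant or repeats an earlier
argument by a fresh variable $z$, and add $z=t$ to the body. If a rule has no
variable and no positive atom, add $y=c$ for a fresh $y$ and any constant $c$.
The values of the new variables are forced, so $m$ does not change, and the
rules remain safe. Call a variable of a rule \emph{loose} if it occurs in no
positive atom. Let $K$ consist of the constants that a positive equality
equates with a loose variable. Restricted rules contribute nothing to $K$, and
plain rules have no loose variables.

Every $\theta$ with a nonzero product in~\eqref{trees} takes its values in the
relation $\term$ of $D^K$. This follows by induction along the dependencies
between predicates. A variable of a positive atom takes its value from a fact
of $D$ or from an instantiated head of an earlier predicate, and heads now
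contain only variables. By safety, a loose variable has the value of such a
variable or of a constant in $K$.

In the same order we build, for each predicate $p$, an expression $E_p$ with
domain $\bar z$ that gives $\bar z\mapsto\bar a$ the multiplicity
$m(p(\bar a))$. For a rule $\rho$ with head $p(\bar x)$, proceed as follows.
\begin{enumerate}
\item Join the expressions $E_q[\bar s]$ for the positive atoms $q(\bar s)$ and
the leaves $\term(y)$ for the loose variables $y$. There is at least one
factor, and the domain of the join is $\var(\rho)$.
\item Select by the equalities and negated equalities of the body, replacing
those without variables by their truth values.
\item For each negated atom $\neg q(\bar s)$, apply
$\rhd_{\true}\,E_q[\bar s]$. As $\var(\bar s)\subseteq\var(\rho)$, this removes
$\theta$ exactly when $m(q(\theta(\bar s)))>0$.
\item Project on $\bar x$, and rename $\bar x$ to $\bar z$.
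\end{enumerate}
By Lemmas~\ref{derived} and~\ref{inst} the result is an MRA expression. After
step~3 the multiplicity of $\theta$ is the product in~\eqref{trees}, because
the factors $\term(y)$ equal $1$ whenever that product is nonzero. Step~4 forms
the sum over $\theta$. Let $E_p$ be the union of these expressions over the
rules for $p$, together with the leaf $p(\bar z)$ if $p$ is a relation name.
Its value is then given by~\eqref{trees}. For the goal $p(\bar t)$, take
$E=E_p[\bar t]$.
\end{proof}

Composing Theorems~\ref{t:core}, \ref{t:mra} and~\ref{t:datalog} gives the full
result.

\begin{corollary}
Under multiset semantics, and up to the encodings above, $\wg$, $\core$, MRA
and $\dlog$ have the same expressive power. In particular, every pattern over
$G$ is computed by a plain Datalog query over $\rel(G)$, with $\bot$ for
unbound variables. Every Datalog query over $D$ is computed by a pattern of
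either fragment over $\gr(D^K)$, and over $\gr(D)$ if its rules are plain.
\end{corollary}

The translated queries never depend on the data. The translated data depend on
the query only through $K$, and hence not at all for restricted rules. The next
proposition, which the proofs above do not use, explains why $\term$ and $K$
appear.

\begin{proposition}
\label{need}
Let $p$ be the only relation name, and let it be unary.
\begin{enumerate}
\item[(a)] No MRA expression over the unchanged database computes the query
with rule $q(x,x)\gets p(x)$ and goal $q(x,y)$.
\item[(b)] Fix any encoding of databases as graphs or as databases. For some
constant $c$, no pattern or MRA expression over the encoded data returns the
answers of the query with rule $q(c)\gets p(x)$ and goal $q(y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $D$ consist of two copies of $p(a)$.

(a) Over $D$, all multiplicities of an expression whose domain has $k$
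variables are divisible by $2^k$. This holds for leaves. A join multiplies
multiplicities and at most adds the sizes of the domains. The other operators
keep, delete or add multiplicities, and do not enlarge the domain. But the
query returns a mapping on two variables with multiplicity $2$.

(b) Take $c$ outside the encoding of $D$. The query returns $c$, while patterns
and MRA expressions return only constants that occur in their input.
\end{proof}

\section{Related Work and Conclusions}
\label{s:related}

The equivalence is due to Angles and Gutierrez~\cite{AG16}. It builds on the
multiset algebra of Dayal et al.~\cite{DGK}, on the duplicate semantics of
Mumick et al.~\cite{MPR,MS}, and on the translations for set semantics by
Polleres~\cite{Polleres} and by Angles and Gutierrez~\cite{AG08}. The closest
work to ours is that of Angles, Gutierrez and Hern\'andez~\cite{AGH}. They
prove the three pairwise equivalences among $\core$, MRA and Datalog. They
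normalize patterns, represent unbound values by a null in intermediate results,
and translate AND with a compatibility relation. For OPT and MINUS they rely
on~\cite{AG16} and on Kontchakov and Kostylev~\cite{KK}. For restricted rules,
our translations are simulations in the sense of~\cite[Definition~2.3]{AGH}.

The ideas behind Lemma~\ref{split} have precedents. P\'erez et al.~\cite{PAG}
move unions to the top of a pattern. Kontchakov and Kostylev~\cite{KK} cut an
operand into uniform slices, according to the variables it binds, in order to
express one non-monotone operator by others. Arenas and Ugarte~\cite{AU}, under
set semantics, describe a pattern by one first-order formula for each set of
bound variables. Wu et al.~\cite{Wu} reduce MINUS to a plain difference by
moving unions to the top and using the fixed domains of the union-free parts.
What we add is the observation that a single splitting, applied to all
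operators and preserving multiplicities, yields expressions that already belong
to both $\core$ and MRA, and so carries the whole theorem.

The remaining ingredients are standard. The identity in Lemma~\ref{except} is a
form of the encoding of negation by OPT and $\bound$ studied
in~\cite{AG08,AGneg,KK}. The encodings $\rel$ and $\gr$, the predicate $\term$
and the rules of Table~\ref{tab} are adapted from~\cite{AG16}. The translation
of a rule follows the textbook one for sets~\cite{AHV}, and computing
multiplicities by sums and products follows~\cite{GKT}.

\medskip

In conclusion, unbound variables can be removed from a pattern before it is
translated, and what remains is relational algebra. The price is size: a join
of $n$ unions already splits into $2^n$ summands, which translations with nulls
avoid. Our proof concerns expressive power and makes no claim about efficient
evaluation.

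\end{document}
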